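# Real-Time Route Counting with Polylogarithmic Noise under Approximate Differential Privacy

Claude

*Autonomous unpublished manuscript*

**Keywords:** Differential Privacy, Continual Observation, Traffic Monitoring, Binary Tree Technique

**Abstract:** A traffic monitor follows each vehicle for at most $T$ steps and publishes, in real time, how many vehicles have driven each route so far. Gelderie, Luff and Brodschelm observed that the binary tree technique does not carry over to this task, because nobody knows where a vehicle will turn next. We ask what this ignorance costs. For $0<\varepsilon\le1$ and $0<\delta\le 1/2$ we give an online algorithm that is $(\varepsilon,\delta)$ differentially private on input streams fixed in advance. If at most $n$ vehicles start at the same place and time, then with probability one all its counts are accurate to within $O(\varepsilon^{-1}\log T\,(\sqrt{\log(nT)\log(1/\delta)}+\log(1/\delta)))$. This holds for every city and every monitoring period. The bound is optimal up to a constant factor, even among algorithms that know all routes beforehand, provided that some intersection lies on two cycles, $n$ is large, $\log^2 n\le T\le n$, $\varepsilon\ge n^{-1/3}$ and $n^{-O(1)}\le\delta\le\varepsilon^2/4$.

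## 1 INTRODUCTION

A city that manages its traffic from live data needs to know how many vehicles are following each route. These numbers are assembled from the movements of individual drivers, and publishing them exactly can expose those drivers.

Gelderie et al. (2024) model this task in the framework of differential privacy (DP) under continual observation. Each vehicle is followed through at most $T$ tracking points. Their algorithms add fresh noise of scale $T/\varepsilon$ to every count, or attach noise to "ghost cars" that drive along the routes, or mix the two. For a single counter, the binary tree technique (Dwork et al., 2010; Chan et al., 2011) needs only polylogarithmic noise. Gelderie et al. explain why it does not transfer: a noise value must be shared by several future time-steps, and by then the vehicles it protects may have gone separate ways.

We ask how much accuracy is really lost by not knowing where the vehicles will go. With pure DP, or with an unlimited number of vehicles, error polynomial in $T$ is unavoidable even if all routes are known beforehand (Ghazi et al., 2023). But a city has far fewer vehicles than routes. We show that under $(\varepsilon,\delta)$ DP this suffices to restore the binary tree technique. Write $n$ for the largest number of vehicles that start at the same place and time.

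Our results are the following:

- We give an online $(\varepsilon,\delta)$ DP algorithm, for $0<\varepsilon\le1$ and $0<\delta\le1/2$, whose error is always at most
$$O\Big(\frac{\log T}{\varepsilon}\Big(\sqrt{\log(nT)\log(1/\delta)}+\log(1/\delta)\Big)\Big).$$
It needs to know neither $n$ nor the length of the monitoring period (theorem 6). The best earlier online bound we know of grows like $\sqrt T$.
- We prove a matching lower bound for offline algorithms in every city with two cycles through a common vertex, in the parameter range given in the abstract (corollary 10). In that range, knowing the future is worth only a constant factor.
- We show that the algorithm can run at the tracking points, in expected time polynomial in $T$ and the number of vehicles. If the tracking points are trusted, the server need not be (corollary 7 and section 5.2).

The main idea is to build the binary trees over *addresses* instead of time-steps. Every busy route owns an interval of addresses and divides it among its extensions. Each vehicle thus narrows down an address as it drives, and the count of a route is the number of addresses in its interval. Equal division would require exponentially many addresses. We divide according to rough private estimates of the current traffic, and start a new tree whenever the traffic has dropped by a factor of about $T$. Each tree then has only $O(T^3)$ leaves, and each vehicle meets only $O(1+\log n/\log T)$ trees.

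**Related Work** Route counts are counts on a prefix tree, a standard representation of trajectories (Chen et al., 2011). The closest work is that of Ghazi et al. (2023). For trees of depth $T$ and unlimited $n$, they show that the optimal error per node has order $T$ under pure DP and $\sqrt T$ under approximate DP. Independent noise attains these bounds and can be added online. They also obtain logarithmic additive error when a relative error is allowed. Our section 4.1 follows their reduction to geometrically spaced thresholds.

Their algorithm for a single threshold works from the leaves upwards. The more accurate classifiers of Lebeda et al. (2026) and Bao et al. (2026) start at the middle level, and that of Lebeda and Wu (2026) has a bottom-up pass. All of these therefore need the future of each route. PrivTree (Zhang et al., 2016) works downwards, but its bias grows linearly with the depth.

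Offline, purely additive error $(\log^* R)^{O(1)}\log^{2.5}n$ for $R$ routes and fixed $\varepsilon,\delta$ follows by sorting the completed routes and releasing thresholds (Ghazi et al., 2023, section 1.3). Bernardini et al. (2024) place binary tree mechanisms on the heavy paths of a tree that is known before the noise is added. For a single sparse counter, Dwork et al. (2015) precede the binary tree by a private partition of time, and Cohen et al. (2024) show that online algorithms can be strictly worse than offline ones.

We borrow three further ideas. Handing out nested intervals online from size estimates comes from ancestry labels for growing trees (Cohen et al., 2002). Noise whose density falls steeply near the edge of a bounded support, which avoids a union bound, is due to Dagan and Kur (2022). We apply it to a whole binary tree at once. Our lower bound is a reduction to the tight bound for prefix sums of Harrison and Leeman (2026); see also Bairaktari et al. (2026).

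## 2 PRELIMINARIES

**Notation** Logarithms are natural unless a base is shown, and $[a,b]$ is an interval of integers. We write $r\preceq r'$ if $r$ is a prefix of $r'$. In a rooted forest, $x\preceq y$ means that $x$ is an ancestor of $y$ or equals $y$. By $\mathsf{Lap}(b;a)$ we mean the Laplace distribution $\mathsf{Lap}(b)$ conditioned on absolute value below $a$. Throughout, $\kappa=5/4$.

**Differential Privacy** Adjacency is specified in section 3.

**Definition 1.** An algorithm $\mathcal A$ provides $(\varepsilon,\delta)$ *differential privacy* if for all adjacent $s,s'$ and all measurable sets $\mathcal E$,
$$\Pr[\mathcal A(s)\in\mathcal E]\le e^\varepsilon\Pr[\mathcal A(s')\in\mathcal E]+\delta .$$

We use three standard facts. The third is the sparse vector technique with the signs reversed.

**Theorem 1** (see Dwork and Roth, 2014).

(a) *Post-processing preserves $(\varepsilon,\delta)$ DP.*

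(b) *Suppose $\mathcal A_1$ is $(\varepsilon_1,\delta_1)$ DP, and $\mathcal A_2(\cdot,y)$ is $(\varepsilon_2,\delta_2)$ DP for every possible output $y$ of $\mathcal A_1$. Then releasing $y=\mathcal A_1(s)$ and $\mathcal A_2(s,y)$ is $(\varepsilon_1+\varepsilon_2,\delta_1+\delta_2)$ DP.*

(c) *Let $a_1,\dots,a_l$ be statistics that each change by at most $1$ between adjacent inputs, and let $\tau\in\mathbb R$. Draw $\zeta\sim\mathsf{Lap}(2/\eta)$ and $\nu_i\sim\mathsf{Lap}(4/\eta)$ independently. Releasing the first $i$ with $a_i+\nu_i<\tau+\zeta$, or the fact that there is none, is $(\eta,0)$ DP.*

## 3 PROBLEM STATEMENT AND ARCHITECTURE

We use the model of Gelderie et al. (2024). The tracking points are the vertices of a finite directed graph $\mathcal G=(V,E)$, and $T\ge2$ is the time-to-live. A *route* is a walk with between $1$ and $T$ vertices. Each vehicle ID makes one *trip* $(t,\rho)$: it is seen at the $i$-th vertex of the route $\rho$ at time $t+i-1$. An *input* $s$ is a finite collection of trips within time-steps $1,\dots,L$, where $L$ is arbitrary.

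A *node* is a pair $x=(t,r)$ of a starting time and a route. Its depth is $|x|=|r|$, and it is *due* at time $t+|r|-1$. The nodes due by time $L$ form a forest, in which the parent of a node is obtained by deleting its last vertex. The statistic to be released is
$$f(x)=\text{number of trips }(t,\rho)\text{ in }s\text{ with }r\preceq\rho .$$
A vehicle continues in at most one direction, so
$$f(x)\ \ge\sum_{y\text{ child of }x}f(y).\tag{1}$$
The *load* of $s$ is the largest count of a root.

An algorithm outputs an estimate $\hat f(x)$ for every node, and its *error* is $\max_x|\hat f(x)-f(x)|$. It is *online* if it produces $\hat f(x)$ when $x$ is due, using only the counts of nodes due by then.

**Definition 2.** Two inputs are *adjacent* if one arises from the other by adding one trip.

Adding the trip $(t,\rho)$ changes $f$ to $f'=f+\mathbf 1_P$, where $P$ is the path from a root to the node $(t,\rho)$.

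*Discussion:* The ID adjacency of Gelderie et al. also allows a trip to be altered. This is a removal followed by an addition, so running our algorithm with $(\varepsilon/2,\delta/3)$ covers it. Our lower bound applies under both notions. As in their definition, adjacent inputs are fixed sequences that do not react to the output.

## 4 THE BINARY TREE TECHNIQUE IN TRAFFIC MONITORING

Fix $0<\varepsilon\le1$ and $0<\delta\le1/2$. We spend half of the privacy budget on rough counts (section 4.1). These determine the addresses (section 4.2). The other half pays for the binary trees (section 4.3).

### 4.1 Rough Counting

Algorithm 1 decides which nodes have a count above a threshold $\theta$. A node inherits the threshold noise of its parent unless the parent's count is safely above $\theta$.

```
procedure Test(x)                      // run when x is due
    if x has a parent y with f(y) < κθ:
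        ζ[x] ← ζ[y]
    else:
        ζ[x] ← Lap(2/η; θ/16)
    ν ← Lap(4/η; θ/16)
    x passes if f(x) + ν ≥ 9θ/8 + ζ[x]
    put x into S if x and all its ancestors pass
```
Algorithm 1: Finding busy routes. Only the set $S$ is released.

**Lemma 2.** *Let $0<\eta\le1$, $0<\gamma<1$ and $\theta\ge64\eta^{-1}\log(6T/\gamma)$. Algorithm 1 is online and $(\eta,\gamma)$ DP. The set $S$ is closed under taking ancestors, and it always satisfies*
$$\{x: f(x)\ge\kappa\theta\}\subseteq S\subseteq\{x:f(x)>\theta\}.$$

*Proof.* We have $|\nu-\zeta[x]|<\theta/8$. Hence a node with count at least $\kappa\theta$ always passes, and a node with count at most $\theta$ never does. Counts do not increase along a downward path, so both inclusions follow.

For privacy, let $f'=f+\mathbf 1_P$ and put
$$U=\{x:\theta-1<f(x)<\kappa\theta\}.$$
Outside $U$, every test has a deterministic outcome, which is the same for $f$ and $f'$. Since $2(\theta-1)\ge\kappa\theta$, eq. (1) shows that a node of $U$ has at most one child in $U$. The connected components of $U$ are therefore downward paths with at most $T$ nodes. As $f$ is monotone along $P$, at most one component $Q$ meets $P$.

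The first node of a component is a root or has a parent with $f'\ge f\ge\kappa\theta$. It therefore draws a fresh $\zeta$ on both inputs, and different components use independent randomness. The outcomes in components other than $Q$ have the same distribution on both inputs. If $Q$ does not exist, we are done. Otherwise $S$ is a function of the outcomes outside $Q$ and the position of the first failure in $Q$. It remains to show that this position is $(\eta,\gamma)$ DP.

On input $f$, all nodes of $Q$ share one value $\zeta$. On input $f'$, the nodes of $Q$ with $f'\ge\kappa\theta$ form an initial segment and pass whatever the noise is. The remaining nodes share one fresh value. On both inputs, the first failure is thus distributed as in theorem 1(c), except that the noise is conditioned to be below $\theta/16$ in absolute value.

This conditioning changes each distribution by at most $(T+1)e^{-\eta\theta/64}\le\gamma/4$ in total variation. The position is therefore $(\eta,(1+e^\eta)\gamma/4)$ DP, and $1+e^\eta<4$. □

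We run independent copies of algorithm 1 for $j=0,1,2,\dots$. Copy $j$ has parameters
$$\theta_j=\kappa^j\,C_1\varepsilon^{-1}\log(T/\delta),\qquad \eta_j=\varepsilon w_j,\qquad\gamma_j=\delta w_j,$$
where
$$w_j=\frac1{2(j+1)(j+2)},\qquad C_1=\sup_{j\ge0}\frac{64\,(1+\log(6/w_j))}{\kappa^jw_j}<\infty .$$
Let $S_j$ be its output. A node is *active* if it lies in some $S_j$. The largest such $j$ is its *level* $\lambda(x)$.

**Corollary 3.** *The active nodes and their levels are computed online with $(\varepsilon/2,\delta/2)$ DP. The parent of an active node is active and has at least the same level. Inactive nodes have $f(x)<\kappa\theta_0$, and active nodes have*
$$\theta_{\lambda(x)}<f(x)<\kappa^2\theta_{\lambda(x)}.\tag{2}$$

*Proof.* Since $\log(T/\delta)\ge1$, the choice of $C_1$ makes lemma 2 applicable to every copy. For a given pair of inputs, all but finitely many $S_j$ are always empty. Privacy follows from theorem 1(b) and $\sum_jw_j=1/2$. The other claims follow from lemma 2. For eq. (2), use $x\in S_{\lambda(x)}$ and $x\notin S_{\lambda(x)+1}$. □

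### 4.2 Assigning Addresses

Let $q=\lceil\log_\kappa T\rceil$, so that $T\le\kappa^q<\kappa T$. The *band* of an active node is $\lfloor\lambda(x)/q\rfloor$. A *tile* is a maximal connected set of active nodes with the same band. Its node of least depth is its *top*.

Bands do not increase along a downward path. A path starting at an active root $o$ therefore meets at most
$$k_o=\min\{T,\ \lfloor\lambda(o)/q\rfloor+1\}$$
tiles. If the load is at most $n$, then $\kappa^{\lambda(o)}<n$ by eq. (2), and so
$$k_o\le1+\frac{\log n}{\log T}.\tag{3}$$

Every tile has its own address space $[1,N]$, where $N=2^m$ is the least power of two with $N\ge3T^3$. The top of the tile receives the whole space. Algorithm 2 passes intervals down, using the weights
$$\bar z(y)=\kappa^{(\lambda(y)\bmod q)+2}.$$

```
procedure Divide(x)                    // x is active and owns I[x]
    p[x] ← first address of I[x]
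    J ← I[x] without p[x]
    y_1, …, y_d ← children of x in the same tile, where
                  y_1 has maximal level (ties in a fixed order)
    for i = 2, …, d:
        I[y_i] ← first ⌈T·z̄(y_i)²⌉ addresses of J
        remove I[y_i] from J
    if d ≥ 1:
        I[y_1] ← J
```
Algorithm 2: Dividing an interval when the children of $x$ are due.

The procedure uses only the levels. These overestimate the traffic by up to a constant factor, and losing such a factor at every junction would exhaust the space. The squares prevent this: when traffic splits, the cross terms pay for the overestimates.

**Lemma 4.** *For every possible output of corollary 3, algorithm 2 never runs out of addresses. For all nodes $x,y$ of the same tile,*
$$p_y\in I_x\iff x\preceq y.\tag{4}$$

*Proof.* Take an input on which these levels can occur. Consider a tile of band $b$ and put $z(x)=f(x)/\theta_{bq}$. By eq. (2),
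$$1\le\kappa^{-2}\bar z(x)<z(x)<\bar z(x)<\kappa^2T.$$
We prove by induction on the depth that
$$|I_x|\ge Tz(x)^2-|x|+1.\tag{5}$$
The right side exceeds $1$, because $z(x)>1$ and $|x|\le T$. At the top, eq. (5) holds since $Tz(x)^2<\kappa^4T^3<N$.

Suppose eq. (5) holds for $x$, and $d\ge1$. Write $z_i=z(y_i)$ and $\bar z_i=\bar z(y_i)$. As $y_1$ has maximal level, both $z_1$ and $z_i$ exceed $\kappa^{-2}\bar z_i$. By eq. (1),
$$z(x)^2\ \ge\ z_1^2+\sum_{i\ge2}(2z_1z_i+z_i^2)\ \ge\ z_1^2+3\kappa^{-4}\sum_{i\ge2}\bar z_i^2 .$$
Moreover, $\bar z_i\ge\kappa^2$ and $T\ge2$ give
$$(3\kappa^{-4}-1)\,T\bar z_i^2\ \ge\ 2(3-\kappa^4)=\tfrac{143}{128}>1,$$
so that $\lceil T\bar z_i^2\rceil\le3\kappa^{-4}T\bar z_i^2$. The number of addresses left for $y_1$ is therefore
$$|I_x|-1-\sum_{i\ge2}\lceil T\bar z_i^2\rceil\ \ge\ Tz_1^2-|x|\ =\ Tz_1^2-|y_1|+1 .$$
This number is positive, so all the intervals fit, and eq. (5) holds for $y_1$. It holds for the other children because $\bar z_i>z_i$.

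For eq. (4), note that $x\preceq y$ implies $p_y\in I_y\subseteq I_x$. If $y$ is a proper ancestor of $x$, then $I_x\subseteq I_y\setminus\{p_y\}$. In the remaining case, $x$ and $y$ descend from different children of a node of the tile, and their intervals are disjoint. □

### 4.3 Route Counting

Let $\mathcal D$ be the set of the $2N-1$ dyadic subintervals of $[1,N]$, that is, the nodes of a binary tree over the addresses. For $\xi\in\mathbb R^{\mathcal D}$, let $W_\xi(j)$ be the sum of $\xi$ over the canonical partition of $[1,j]$ into at most $m$ dyadic intervals, with $W_\xi(0)=0$. For an interval $I=[a,b]$ define
$$\xi\langle I\rangle=W_\xi(b)-W_\xi(a-1),\qquad\|\xi\|=\max_I|\xi\langle I\rangle|.$$
The function $\|\cdot\|$ is a seminorm. Let $\chi_p\in\mathbb R^{\mathcal D}$ be the indicator of the dyadic intervals containing $p$. Then
$$\chi_p\langle I\rangle=\mathbf 1[p\in I],\qquad\|\chi_p\|=1,\qquad\|\chi_p\|_2^2=m+1.\tag{6}$$

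With Gaussian $\xi$, the largest noise would grow with the number of tiles. We therefore suppress large values of $\|\xi\|$. For an integer $1\le k\le T$ put
$$\Lambda=\log\frac8\delta,\qquad\sigma=\frac{8\sqrt{k(m+1)\Lambda}}{\varepsilon},\qquad\omega=\frac{16\Lambda}{\varepsilon},$$
$$A=2\sigma\sqrt{2m\log(4kN)},\qquad B_k=A+\omega\log(2k+1),$$
$$\varphi(t)=\frac\Lambda k\Big(e^{\max\{t-A,\,0\}/\omega}-1\Big).$$
The distribution $\mu_k$ is defined by rejection sampling. Draw $\xi$ with independent $\mathcal N(0,\sigma^2)$ entries. Reject it if $\|\xi\|>B_k$, and otherwise accept it with probability $e^{-\varphi(\|\xi\|)}$.

The following lemma is proved in the appendix.

**Lemma 5.** *A draw is accepted with probability at least $1/2$. Let $l\le k$, and let $\xi=(\xi_1,\dots,\xi_l)$ consist of independent samples from $\mu_k$. Let $u=(u_1,\dots,u_l)$ be fixed, with $\|u_i\|\le1$ and $\|u_i\|_2^2\le m+1$. Then for all measurable $\mathcal E$,*
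$$\Pr[\xi\in\mathcal E]\le e^{\varepsilon/2}\Pr[\xi+u\in\mathcal E]+\delta/2,$$
*and the same holds with $\xi$ and $\xi+u$ exchanged.*

```
procedure ProcessStep
    compute the levels of the nodes now due        // corollary 3
    run Divide on their active parents             // algorithm 2
    forall active nodes x now due, in tile K below root o:
        if x is the top of K:
            I[x] ← [1, N]
            ξ[K] ← fresh sample from μ_k with k = k_o
        output f(x) + ξ[K]⟨I[x]⟩
    // every other node has the estimate 0
```
Algorithm 3: Counting routes with binary trees over addresses.

**Theorem 6.** *Let $\mathcal G$ be any graph, $T\ge2$, $0<\varepsilon\le1$ and $0<\delta\le1/2$. Algorithm 3 is online and provides $(\varepsilon,\delta)$ DP, even if the levels are released as well. On every input of load at most $n$, where $n\ge1$, its error is with probability one at most*
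$$\frac{C\log T}{\varepsilon}\Big(\sqrt{\log(nT)\log(1/\delta)}+\log(1/\delta)\Big),\tag{7}$$
*where $C$ is an absolute constant.*

*Proof.* Siblings are due at the same time, and $k_o$ is known once $o$ is due. The algorithm is therefore online. It uses neither $n$ nor $L$.

For privacy, fix any possible output of corollary 3. This fixes the tiles, the intervals and the numbers $k_o$. By theorem 1(b), it suffices to show that the estimates are then $(\varepsilon/2,\delta/2)$ DP.

Let $f'=f+\mathbf 1_P$, where $P$ starts at the root $o$. If $o$ is inactive, no estimate is affected. Otherwise $P$ meets tiles $K_1,\dots,K_l$ with $l\le k_o$. The set $P\cap K_i$ is a path from the top of $K_i$ to some node $y_i$. Put $u_i=\chi_{p_{y_i}}$. For $x\in K_i$, eqs. (4) and (6) give
$$f'(x)-f(x)=\mathbf 1[x\preceq y_i]=u_i\langle I_x\rangle .$$
Counts in other tiles are unchanged. Thus the output on $f'$ with noise $\xi_{K_i}$ equals the output on $f$ with noise $\xi_{K_i}+u_i$. After conditioning on the independent noise of the other tiles, lemma 5 gives both required inequalities. The address $p_{y_i}$ depends on the future of the vehicle, but only this proof needs to identify it.

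For accuracy, an inactive node has error below $\kappa\theta_0=O(\varepsilon^{-1}\log(T/\delta))$, which is within eq. (7). An active node below $o$ has error at most $B_k$, where $k=k_o$. As $k\le T$, each of $m$, $\log(4kN)$ and $\log(2k+1)$ is $O(\log T)$. Hence
$$B_k=O\big((\sigma+\omega)\log T\big).$$
By eq. (3), $k(m+1)=O(\log(nT))$. Substituting this and $\Lambda=O(\log(1/\delta))$ into $\sigma$ and $\omega$ gives eq. (7). □

### 4.4 Reporting Ghost Cars

In the original architecture, the server receives a stream of IDs with locations. A simple post-processing step puts our output into that format, with ghost cars replacing the real vehicles. This is continual synthetic data in the sense of Bun et al. (2024).

**Corollary 7.** *Under the assumptions of theorem 6, one can generate ghost trips online with $(\varepsilon,\delta)$ DP. Their route counts $g$ always satisfy $f(x)-\alpha\le g(x)\le f(x)$ at every node, where $\alpha$ is at most a constant multiple of eq. (7).*

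*Proof.* For an active node below $o$, put $a(x)=\max\{0,\lfloor\hat f(x)-B_{k_o}\rfloor\}$. For an inactive node put $a(x)=0$. Let $\alpha$ be the largest of $\kappa\theta_0$ and the numbers $2B_{k_o}+1$. Then $f-\alpha\le a\le f$.

Start $g(o)=a(o)$ ghosts at each root. If $x$ has children $y_1,y_2,\dots$ in a fixed order, send
$$g(y_i)=\min\Big\{a(y_i),\ g(x)-\sum_{j<i}g(y_j)\Big\}$$
of its ghosts to $y_i$, chosen by serial number. The remaining ghosts end their trips. This is online post-processing of the levels and estimates, and $0\le g\le a\le f$.

The lower bound is clear when $g(y_i)=a(y_i)$. Otherwise, induction on the depth and eq. (1) give
$$g(y_i)\ge f(x)-\alpha-\sum_{j<i}f(y_j)\ge f(y_i)-\alpha. \qquad\square$$

## 5 COMPARISON OF APPROACHES

### 5.1 Noise

Table 1 lists error bounds for online algorithms. Here $R$ is the number of routes, which is typically exponential in $T$.

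Table 1: Maximum error. The first two bounds hold with probability $1-\beta$, the others always.

| Algorithm | Privacy | Error, up to a constant |
|---|---|---|
| Noise per time-step (Gelderie et al., 2024) | $\varepsilon$ | $\varepsilon^{-1}T\log(LR/\beta)$ |
| Noise per route (Gelderie et al., 2024) | $\varepsilon$ | $\varepsilon^{-1}(R+\log(L/\beta))$ |
| Independent bounded noise (Dagan and Kur, 2022), $\delta$ not too small | $(\varepsilon,\delta)$ | $\varepsilon^{-1}\sqrt{T\log(1/\delta)}$ |
| Algorithm 3, load at most $n$ | $(\varepsilon,\delta)$ | eq. (7), at most $\varepsilon^{-1}\log T\log(nT/\delta)$ |

*Remark 1.* We omit the hybrid algorithm of Gelderie et al. because, with real-valued outputs as printed, it is not $\varepsilon$ DP. Let $v$ have distinct out-neighbors $v'$ and $v''$. With positive probability, exactly one ghost starts at $v$ at time $t$ and moves to $v'$. The nodes $(t,v)$ and $(t,vv')$ then carry identical noise. If the only real trip starts at time $t$ along $vv''$, their estimates therefore differ by exactly $1$ with positive probability. On the empty input this has probability zero: given the moves of the ghosts, the difference is either $0$ or continuously distributed.

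We now show that eq. (7) cannot be improved in general, even offline. We use the following result, stated here for $\delta\le\varepsilon$.

**Theorem 8** (Harrison and Leeman, 2026, Theorem 1). *There are absolute constants $c_0,C_0>0$ with the following property. Let $0<\delta\le\varepsilon\le1$, $\delta\le1/4$ and $M\varepsilon\ge C_0$. Consider an algorithm that receives all of $b\in\{0,1\}^M$, estimates its prefix sums, and is $(\varepsilon,\delta)$ DP with respect to changing one bit. On some input, its expected maximum error is at least*
$$\frac{c_0}{\varepsilon}\log^{3/2}(M\varepsilon)\sqrt{1+\min\{\log(M\varepsilon),\ \log(\varepsilon/\delta)\}} .$$

**Theorem 9.** *Suppose a vertex of $\mathcal G$ lies on two distinct directed cycles of length at most $h$. Let $n\ge n_0(h)$ and*
$$\log^2n\le T\le n,\qquad n^{-1/3}\le\varepsilon\le1,\qquad0<\delta\le\varepsilon^2/4 .$$
*Every $(\varepsilon,\delta)$ DP algorithm, online or not, has expected error at least*
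$$\frac{c\log T}{\varepsilon}\sqrt{\log n\cdot\min\{\log n,\ \log(1/\delta)\}}$$
*on some input with at most $n$ trips and $L=T$. Here $c>0$ is an absolute constant.*

*Proof.* Put $\ell=\lfloor T^{1/3}\rfloor$, $k=\lfloor\log n/\log\ell\rfloor$ and $M=\ell^k$. For large $n$ we have $\ell\ge\max\{3,T^{1/6}\}$, and hence
$$k\le\log n\le\sqrt T,\qquad k\le\frac{6\log n}{\log T},\qquad n^{2/3}\le M\le n .$$

Let $v$ be the given vertex. Let $\mathsf X$ and $\mathsf Y$ be the vertex sequences of the two cycles, beginning after $v$ and ending in $v$. They are distinct and contain $v$ only at the end, so neither is a prefix of the other.

For $a\in[0,M-1]$ with base-$\ell$ digits $a_1,\dots,a_k$, most significant first, define
$$r(a,i,d)=v\,\mathsf X^{a_1}\mathsf Y\cdots\mathsf X^{a_{i-1}}\mathsf Y\,\mathsf X^{d}\qquad(1\le i\le k,\ 0\le d<\ell),$$
and let $\rho_a=r(a,k,a_k)$. These walks have at most $1+hk\ell\le1+hT^{5/6}$ vertices. For large $n$ this is at most $T$, so they are routes. Moreover, $r(a,i,d)\preceq\rho_{a'}$ holds exactly when $a'$ agrees with $a$ in the first $i-1$ digits and $a'_i\ge d$.

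Given bits $b_0,\dots,b_{M-1}$, form the input containing the trip $(1,\rho_a)$ for every $a$ with $b_a=1$. Changing one bit adds or removes one trip. Grouping the indices $a'\ge a$ by the first digit in which they differ from $a$ gives
$$\sum_{a'\ge a}b_{a'}=f(1,\rho_a)+\sum_{\substack{i<k\\a_i<\ell-1}}f\big(1,r(a,i,a_i+1)\big).$$
The first term covers $a'=a$ and those $a'>a$ that differ from $a$ only in the last digit.

Every suffix sum is thus a sum of at most $k$ route counts. An algorithm with expected error at most $\alpha$ on all these inputs yields an $(\varepsilon,\delta)$ DP algorithm for the prefix sums of the reversed bits, with expected maximum error at most $k\alpha$.

We have $M\varepsilon\ge n^{1/3}\ge C_0$ and $\log(\varepsilon/\delta)\ge\frac12\log(1/\delta)$. Theorem 8 therefore gives
$$k\alpha\ge\frac{c_0}{9\varepsilon}\log^{3/2}n\,\sqrt{\min\{\log n,\ \log(1/\delta)\}} .$$
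Dividing by $k\le6\log n/\log T$ proves the claim. □

**Corollary 10.** *Assume the hypotheses of theorem 9, and also $\delta\ge n^{-a}$ for a constant $a$. On inputs of load at most $n$, the optimal worst-case expected error is*
$$\Theta\Big(\frac{\log T}{\varepsilon}\sqrt{\log n\,\log(1/\delta)}\Big),$$
*both for online and for offline algorithms. The implied constants depend only on $a$.*

*Proof.* Combine theorems 6 and 9, using $\log(nT)\le2\log n$ and $\log(1/\delta)\le a\log n$. □

For example, $\delta=n^{-2}$ gives the optimal error $\Theta(\varepsilon^{-1}\log n\log T)$.

### 5.2 Computational Complexity

We count arithmetic operations, table lookups and scalar samples at unit cost. Let $n_t$ be the number of vehicles tracked at time $t$.

**Centralized** At most $n_t$ nodes with a positive count are due at time $t$, and no other node needs processing. At a node $x$, only the copies of algorithm 1 with $\theta_j<f(x)$ need to run, since the others fail at $x$ and at all its descendants. There are $O(f(x))$ such copies. Levels and intervals thus take time $O(n_t)$.

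A new tile takes expected time $O(N)=O(T^3)$. Indeed, the table $W_\xi$ is computed in linear time, and $\|\xi\|=\max W_\xi-\min W_\xi$. By eq. (2), at most $n_t/\theta_0$ tiles start at time $t$. The expected time per step is therefore $O(n_t(1+T^3/\theta_0))$, independently of $R$.

**Distributed** The tracking point at the end of a route can hold the state of its node. This state consists of the count, the variables of algorithm 1, the interval, $k_o$, the table $W_\xi$ and the ghosts. In each step, the out-neighbors report the counts of the children. The tracking point computes their states and passes them on.

Only the positions of the ghosts are sent to the server. The tracking points and their links must be trusted, but the server's view is DP by corollary 7.

**Discussion** Our results are asymptotic, and we have not optimized constants. In particular, $C_1$ is of order $10^4$. For short routes, such as the value $T=10$ simulated by Gelderie et al., independent noise remains the better choice.

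## 6 CONCLUSION

The binary tree technique can be used for real-time route counting under approximate DP. Its leaves should be addresses, handed out according to rough private counts as the vehicles move. The resulting error is polylogarithmic in the route length and the load, and depends on neither the map nor the monitoring period. In the range of corollary 10 it is optimal, and advance knowledge of the routes would improve it by at most a constant factor.

We have not determined the optimal error outside that range. We have also not analyzed privacy when drivers choose their routes in response to the published counts. That extension, and smaller constants, are the natural next steps towards deployment.

## APPENDIX

### Proof of Lemma 5

Let $Z$ be the acceptance probability. For a Gaussian draw $\xi$, each $W_\xi(j)$ has variance at most $m\sigma^2$. A union bound over $1\le j\le N$ gives
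$$\Pr[\|\xi\|>A]\le2N\exp\Big(-\frac{(A/2)^2}{2m\sigma^2}\Big)=\frac1{2k}.$$
Draws with $\|\xi\|\le A$ are always accepted. Hence $Z\ge1-\frac1{2k}\ge\frac12$, and Bernoulli's inequality gives $Z^{-l}\le2$.

Now let $\xi=(\xi_1,\dots,\xi_l)$. Write $\psi$ for the $\mathcal N(0,\sigma^2I)$ density on $(\mathbb R^{\mathcal D})^l$, and put $\Phi(\xi)=\sum_i\varphi(\|\xi_i\|)$. The joint density of the samples is
$$\pi(\xi)=Z^{-l}\,\psi(\xi)\,e^{-\Phi(\xi)}\,\mathbf 1\big[\|\xi_i\|\le B_k\text{ for all }i\big].$$
With $\xi\cdot u$ denoting the Euclidean inner product, define
$$\mathcal H=\big\{\xi:\ \Phi(\xi)\le\Lambda\ \text{ and }\ -\xi\cdot u\le\sigma\|u\|_2\sqrt{2\Lambda}\big\}.$$
Where $\Phi>\Lambda$ we have $\pi\le2e^{-\Lambda}\psi$, so the first condition fails with probability at most $2e^{-\Lambda}$. Since $\pi\le2\psi$ everywhere, the Gaussian tail bound shows the same for the second condition. Thus
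$$\Pr[\xi\notin\mathcal H]\le4e^{-\Lambda}=\delta/2 .$$

Fix $\xi\in\mathcal H$. We claim that $\pi(\xi)\le e^{\varepsilon/2}\pi(\xi-u)$. As $\omega\ge1$, every $t\ge0$ satisfies
$$\varphi(t+1)-\varphi(t)\le(e^{1/\omega}-1)\Big(\varphi(t)+\frac\Lambda k\Big)\le\frac2\omega\Big(\varphi(t)+\frac\Lambda k\Big).$$
The function $\varphi$ is nondecreasing and $\|\xi_i-u_i\|\le\|\xi_i\|+1$. Summing over $i$ and using $l\le k$ yields
$$\Phi(\xi-u)-\Phi(\xi)\le\frac2\omega\big(\Phi(\xi)+\Lambda\big)\le\frac{4\Lambda}\omega=\frac\varepsilon4 .$$
In particular, $\Phi(\xi-u)\le2\Lambda=\varphi(B_k)$. Since $\varphi$ is nonnegative and strictly increasing beyond $A$, it follows that $\|\xi_i-u_i\|\le B_k$ for all $i$. So $\xi-u$ lies in the support of $\pi$.

For the Gaussian factor, $\|u\|_2/\sigma\le\varepsilon/(8\sqrt\Lambda)$ gives
$$\log\frac{\psi(\xi)}{\psi(\xi-u)}=-\frac{\xi\cdot u}{\sigma^2}+\frac{\|u\|_2^2}{2\sigma^2}\le\frac{\sqrt2\,\varepsilon}8+\frac{\varepsilon^2}{128\Lambda}\le\frac\varepsilon4 .$$
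This proves the claim. Consequently,
$$\Pr[\xi\in\mathcal E]\le\frac\delta2+\int_{\mathcal E\cap\mathcal H}\pi(\xi)\,d\xi\le\frac\delta2+e^{\varepsilon/2}\int_{\mathcal E}\pi(\xi-u)\,d\xi=\frac\delta2+e^{\varepsilon/2}\Pr[\xi+u\in\mathcal E].$$
Applying this inequality to the shift $-u$ and the set $\mathcal E-u$ gives the reverse direction. □
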